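\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,parskip,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\begin{flushleft}
{\LARGE\bf Reading Causal Direction from One Contingency Table: Identifiability and Optimal Sample Size}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}

Functional tests such as \textsc{FunChisq} orient an interaction on the premise that the effect is a function of the cause. We determine when this premise identifies the direction, and from how many observations. The effect is a random function of the cause and noise, on about $k$ levels. The distributions of the cause, the function values and the noise are unknown. Apart from independence and one-to-one maps, the direction is identifiable as $k\to\infty$ unless these distributions lie in an explicit four-parameter family built on the Pitman--Yor process. If they first leave the family at moment $m$, the sample size threshold is $k^{1-1/m}$, and a single chi-square-type statistic attains it. For a fixed noise distribution, the threshold is always $k^{2/3}$ or $k^{3/4}$. With background noise at every gene, an entire acyclic network is identifiable.

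\section{Introduction}

Can a contingency table reveal which of its two variables is the cause, when nothing is known about the form of their relationship? \citet{ZS} proposed that it can, because an effect should look like a function of its cause. They introduced the asymmetric statistic \textsc{FunChisq}, derived its null distribution, and showed that functions maximize it. Their evidence that it points in the causal direction was empirical.

Some assumption is needed, since every table can be written as $Y=f(X,E)$ with independent noise $E$, and also the other way around. We assume that the mechanism is not tailored to the cause: the entries of its truth table are drawn independently, from an unknown distribution. We impose no additive structure, ordering of levels, uniform margin, or bound on the noise entropy.

For many levels, we give a complete answer. The irreversible models are characterized by an explicit condition, and the sample size threshold is determined for each of them. It is always smaller than the number of levels. The exceptional family plays the part that Gaussian distributions play in linear causal models \citep{Shimizu}. The information about direction first appears in triples of observations, and \textsc{FunChisq} can miss it even without noise.

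\section{Methods}

\subsection{The functional model}

A \emph{functional model from $X$ to $Y$} has three ingredients:
\begin{itemize}
\item a distribution $p$ of the cause, with atoms $p_i$;
\item a \emph{base} distribution $\nu$ on the levels of the effect, with atoms $\nu_j$;
\item a law $\Pi$ on noise vectors $\pi=(\pi_1,\pi_2,\ldots)$, where $\pi_e\ge0$ and $\sum_e\pi_e\le1$.
\end{itemize}
The mechanism is drawn once. Each level $i$ of the cause receives a noise vector $\pi^{(i)}\sim\Pi$ and entries $f(i,e)\sim\nu$, all independently. Then $n$ independent observations are made. In each, $X\sim p$, and $Y=f(X,e)$ with probability $\pi^{(X)}_e$. With the remaining probability, $Y$ is \emph{background}, a fresh draw from $\nu$.

Taking $\pi=(1,0,\ldots)$ gives a noiseless function. Taking any fixed $\pi$ gives noise independent of the cause. A general $\Pi$ lets the amount of noise vary between rows. We allow $p$ and $\nu$ to be random, drawn before the mechanism. They may have non-atomic parts, which produce levels that never recur; at such a level of $X$ we simply draw $Y\sim\nu$. Names of levels carry no information, so the data record only which observations share a row (a value of $X$) and which share a column (a value of $Y$).

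Observations that use the same entry $f(i,e)$ form a \emph{block}. Each background observation is a block by itself. Let $\lambda$ be a partition of $\{1,\ldots,a\}$ into $b$ parts of sizes $\lambda_1,\ldots,\lambda_b$. We call $a$ its order. Let $\phi(\lambda)$ be the probability that $a$ observations in one row split into blocks according to $\lambda$. It depends only on the sizes, so we write $\phi(2,1)$, $\phi(a)$ for a single part, and $\phi(1^b)$ for $b$ singletons.

We study sequences of models indexed by a resolution $k\to\infty$. A sequence is \emph{regular} if, for every fixed $a\ge2$ and $\lambda$,
\begin{equation}
k^{a-1}\sum_i p_i^a\approx w_a,\qquad k^{a-1}\sum_j\nu_j^a\approx v_a,\qquad \phi_k(\lambda)\approx\phi(\lambda),
\label{eq:reg}
\end{equation}
where the limits are finite constants and $\approx$ means equality up to a factor $1+O_P(k^{-1/2})$. For example, $p$ and $\nu$ may be obtained by normalizing of order $k$ independent, identically distributed positive weights with finite moments. Set $w_1=v_1=1$ and $\mu_a=w_a\phi(a)$.

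As part of regularity, we require $\mu_2>0$ and $v_2+\phi(1,1)>0$. These conditions exclude independence and noiseless one-to-one maps, which have no direction to find. By Jensen's inequality, all $w_a$ and $\mu_a$ are then positive, and so are all $v_a$ when $v_2>0$.

\subsection{The misfit statistic}

Let $\hat R(\lambda)$ be the fraction of ordered $a$-tuples of distinct observations that lie in one row and are split by their columns according to $\lambda$. Let $\hat R_a$ be the sum of $\hat R(\lambda)$ over all partitions of order $a$. Define $\hat C(\lambda)$ and $\hat C_a$ in the same way with rows and columns exchanged. The \emph{residuals of order $a\ge3$} are
\begin{align}
&\sum_{\lambda^+}\hat R(\lambda^+)-\hat R(\lambda)\,\hat R_a/\hat R_{a-1} &&\text{for each $\lambda$ of order $a-1$},\label{eq:r1}\\
&\hat C(\lambda)-\hat C(1^b)\prod_{j=1}^b\hat C(\lambda_j)&&\text{for each $\lambda$ of order $a$},\label{eq:r2}\\
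&\max\{0,\ \hat C(1,1)^2-\hat C(1,1,1)\}&&\text{when $a=3$}.\label{eq:r3}
\end{align}
Here $\lambda^+$ ranges over the $b+1$ ways to add one element to $\lambda$, and $0/0=0$. Residual (\ref{eq:r1}) asks whether the noise in a row is unrelated to the frequency of that row. The other two ask whether blocks choose their columns independently. We define
\[
D(X\to Y)=\sum_{a=3}^n\binom na\,\frac{\text{sum of squared residuals of order }a}{\hat R_a+\hat C_a},
\]
omitting terms with a zero denominator. Transposing the table gives $D(Y\to X)$. We report the direction with the \emph{smaller} misfit. The statistic has no tuning parameter and does not use $k$.

\subsection{Properties}

\begin{description}
\item[Zeros:] Every rescaled residual has limit zero in the causal direction (Appendix~\ref{app:limits}).
\item[Asymmetry:] The same holds in the reverse direction only for the exceptional family (Lemma~\ref{lem:char} in Appendix~\ref{app:asym}).
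\item[Optimality:] No method detects the direction at a smaller order of sample size (Appendix~\ref{app:opt}).
\item[Exactness:] The simplest residual has a counterpart that gives an exact $p$-value, for any sample size and any number of levels (Proposition~\ref{prop:exact} in Appendix~\ref{app:exact}).
\end{description}

\subsection{An example}

Let $X$ have $k$ common levels of probability $0.9/k$ and $9k$ rare levels of probability $1/(90k)$. Let $Y=f(X)$ without noise, with $\nu$ uniform on $k$ levels. Write $q$ for the distribution of $Y$.

With unlimited data, \textsc{FunChisq} per observation is at most $k$ from $X$ to $Y$. From $Y$ to $X$ it is
\[
10k\Big(\sum_i p_i^2/q_{f(i)}-\sum_i p_i^2\Big).
\]
By Jensen's inequality, the first sum has mean at least $\sum_i p_i^2/(p_i+1/k)>0.42$. Changing one value of $f$ changes that sum by $O(1/k)$, so its variance is $O(1/k)$ by the Efron--Stein inequality. Thus \textsc{FunChisq} favors the wrong direction by a factor of at least four, with probability tending to one.

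Table~\ref{tab:ex}, computed from Lemma~\ref{lem:est}, shows how triples reveal the right direction.

\begin{table}[htbp]
\centering
\caption{Limiting probabilities in the example. A third match changes the probability only in the reverse direction.}
\label{tab:ex}
\begin{tabular}{lcc}
\toprule
Event & Given two matches & Given three matches\\
\midrule
$Y_1=Y_2$, with matches in $X$ & 1 & 1\\
$X_1=X_2$, with matches in $Y$ & 0.448 & 0.370\\
\bottomrule
\end{tabular}
\end{table}

\section{Results}

\subsection{Direction between two variables}

The \emph{exceptional family} has parameters $\beta>0$, $0\le\alpha<1$ and $\theta,\eta\ge-\alpha$. Its limits are
\begin{equation}
\begin{gathered}
w_a=\beta^{a-1}\prod_{l=1}^{a-1}(\theta+l),\qquad v_a=\beta^{a-1}\prod_{l=1}^{a-1}(\eta+l\alpha),\\
\phi(\lambda)=\frac{\prod_{l=1}^{b-1}(\theta+l\alpha)\ \prod_{j=1}^b\prod_{l=1}^{\lambda_j-1}(l-\alpha)}{\prod_{l=1}^{a-1}(\theta+l)}.
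\end{gathered}
\label{eq:family}
\end{equation}
The first two are moment sequences of gamma distributions, the second possibly degenerate. The third is the partition law of the Pitman--Yor process \citep{PY}.

The \emph{order} $m$ of a regular sequence is the least integer such that no choice of parameters satisfies (\ref{eq:family}) for all $a\le m$. Always $m\ge3$, because order two is matched by $\alpha=0$, $\beta=\mu_2$, $\theta=w_2/\mu_2-1$ and $\eta=v_2/\mu_2$. Matching through order three determines the parameters, since $\mu_2=\beta(1-\alpha)$ and $\mu_3/\mu_2=\beta(2-\alpha)$. Hence $m=\infty$ exactly when the limits belong to the family.

\begin{theorem}
\label{thm:main}
Consider a regular sequence of functional models from $X$ to $Y$, of order $m$. Fix $\epsilon>0$.
\begin{enumerate}
\item[(a)] If $n\le k^{1-\epsilon}$, then $D(X\to Y)=O_P(1)$. If also $m<\infty$ and $n/k^{1-1/m}\to\infty$, then $D(Y\to X)\to\infty$ in probability. The reported direction is then correct with probability tending to one.
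\item[(b)] If $m<\infty$ and $n/k^{1-1/m}\to0$, there is a regular sequence from $Y$ to $X$ such that the total variation distance between the two data distributions tends to zero.
\item[(c)] If $m=\infty$, the conclusion of (b) holds whenever $n\le k^{1-\epsilon}$. Moreover, some regular sequence with the given limits has exactly the same data distribution as a regular sequence from $Y$ to $X$, for every $n$.
\end{enumerate}
\end{theorem}

A larger sample can be subsampled, so the upper limit on $n$ in (a) does not affect the threshold. Every member of (\ref{eq:family}) satisfies
\begin{equation}
\mu_2(v_3-v_2^2)=v_2(\mu_3-2\mu_2^2),
\label{eq:three}
\end{equation}
as both sides equal $\alpha\beta\mu_2v_2$. Whenever this one equation fails, the threshold is $k^{2/3}$. With a fixed noise distribution, it is never much larger.

\begin{corollary}
\label{cor:fixed}
Suppose the noise vector is a fixed $\pi$ with $0<\sum_e\pi_e^2<1$. For every regular choice of $p$ and $\nu$, the direction is identifiable, and the threshold is $k^{2/3}$ or $k^{3/4}$. Both values occur.
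\end{corollary}

\subsection{Recovery of a network}

Consider a fixed directed acyclic graph of observed genes, with at most $d\ge1$ parents per gene. Each gene has a nonrandom discrete base satisfying (\ref{eq:reg}) with $v_2>0$. A root is drawn from its base. Every other gene is generated as above, with the tuple of its parents as the cause and its own fixed law $\Pi$. Mechanisms and noises of different genes are independent.

\begin{theorem}
\label{thm:net}
Suppose that all noise vectors satisfy $\sum_e\pi_e^2\ge\delta$ and $\sum_e\pi_e\le1-\delta$, for some $\delta>0$. A procedure that knows only $k$, $d$ and $\delta$ recovers every edge and its direction from $k^{2d+1}$ observations, with probability tending to one.
\end{theorem}

The two conditions say that each gene has some functional dependence and some background. No interventions or faithfulness assumption are used. The proof is in Appendix~\ref{app:net}. We do not claim that the exponent $2d+1$ is optimal.

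\section{Discussion}

\subsection{Related work on directionality}

Later versions of \textsc{FunChisq} provide exact tests of functional dependency \citep{ZhongSong} and reduce biases in the reported direction \citep{KS}. Non-invertibility has also been used for continuous variables \citep{WZ}. For discrete variables, identifiability is known under structural restrictions: additive noise \citep{Peters}, a compact hidden representation \citep{Cai}, or rows that are permutations of one another \citep{FO}. Our rows may have different noise distributions, drawn from an unknown law.

The closest work is entropic causal inference \citep{Kocaoglu}, from which we take the idea of a random function on many levels. \citet{Compton20} prove identifiability for uniformly random functions and noise of bounded entropy, with polynomial sample bounds that exceed the number of levels. \citet{Compton22} treat graphs and very slowly growing entropy. Here function values need not be uniform, and background can contribute entropy of order $\log k$. We also obtain a necessary and sufficient condition and a matching sample size, which is sublinear. Those papers do not require the convergence in (\ref{eq:reg}), so the model classes are not nested.

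Residual (\ref{eq:r1}) expresses independence of cause and mechanism \citep{JS}. \citet{LC} applied that principle to tables by correlating estimated margins with estimated rows. At our sample sizes, individual rows cannot be estimated.

\citet{GH} characterize the Dirichlet prior by parameter independence in both directions. It corresponds to $\alpha=0$ in (\ref{eq:family}). The other members arise because our rows are independent only given an unknown base. Their theorem concerns the prior itself, while Theorem~\ref{thm:main} concerns a sample from one draw of it.

Three ideas in the proofs are borrowed. Lemma~\ref{lem:char} is a finite-order form of Kerov's characterization of Pitman--Yor partitions \citep{Kerov,GP}. Identity (\ref{eq:dual}) is the coagulation--fragmentation duality of \citet{Pitman}. Lemma~\ref{lem:match} adapts the moment-matching method of \citet{Valiant}.

\subsection{Generalization to hidden mediators}

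The exact test in Proposition~\ref{prop:exact} needs only that the conditional distributions in different rows be independent and identically distributed, given $p$. This remains true when $X$ acts on $Y$ through a chain of unmeasured genes, as one sees by conditioning on all mechanisms after the first. The test is therefore also valid for such indirect causes.

\subsection{Implications for experimental design}

Zhang and Song recommend driving a system out of its linear zone. In our setting, a noiseless one-to-one response indeed reveals no direction, while merging of levels or noise almost always does. Theorem~\ref{thm:main} adds a requirement on replication. Direction cannot be found until some levels have been seen three times. With $n$ observations, the resolution must satisfy $k=o(n^{3/2})$ for the misfit statistic to succeed in the typical case, and no method succeeds when $k/n^{3/2}\to\infty$.

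\subsection{Future work}

Apart from the validity of the exact test, our results are asymptotic in the number of levels. They give no power guarantee for small tables. They also leave open a cause with far more levels than its effect, hidden common causes, and the optimal sample size for networks.

\begin{thebibliography}{99}
\bibitem[Cai et al.(2018)]{Cai} Cai, R., Qiao, J., Zhang, K., Zhang, Z., and Hao, Z. (2018). Causal discovery from discrete data using hidden compact representation. \emph{NeurIPS}.
\bibitem[Compton et al.(2020)]{Compton20} Compton, S., Kocaoglu, M., Greenewald, K., and Katz, D. (2020). Entropic causal inference: Identifiability and finite sample results. \emph{NeurIPS}.
\bibitem[Compton et al.(2022)]{Compton22} Compton, S., Greenewald, K., Katz, D., and Kocaoglu, M. (2022). Entropic causal inference: Graph identifiability. \emph{ICML}.
\bibitem[Figueiredo and Oliveira(2023)]{FO} Figueiredo, M. and Oliveira, C. (2023). Distinguishing cause from effect on categorical data: The uniform channel model. \emph{CLeaR}.
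\bibitem[Geiger and Heckerman(1997)]{GH} Geiger, D. and Heckerman, D. (1997). A characterization of the Dirichlet distribution through global and local parameter independence. \emph{Ann. Statist.}, 25.
\bibitem[Gnedin and Pitman(2006)]{GP} Gnedin, A. and Pitman, J. (2006). Exchangeable Gibbs partitions and Stirling triangles. \emph{J. Math. Sci.}, 138.
\bibitem[Janzing and Sch\"olkopf(2010)]{JS} Janzing, D. and Sch\"olkopf, B. (2010). Causal inference using the algorithmic Markov condition. \emph{IEEE Trans. Inf. Theory}, 56.
\bibitem[Kerov(2006)]{Kerov} Kerov, S. (2006). Coherent random allocations, and the Ewens--Pitman formula. \emph{J. Math. Sci.}, 138.
\bibitem[Kingman(1978)]{Kingman} Kingman, J. F. C. (1978). The representation of partition structures. \emph{J. London Math. Soc.}, 18.
\bibitem[Kocaoglu et al.(2017)]{Kocaoglu} Kocaoglu, M., Dimakis, A., Vishwanath, S., and Hassibi, B. (2017). Entropic causal inference. \emph{AAAI}.
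\bibitem[Kumar and Song(2022)]{KS} Kumar, S. and Song, M. (2022). Overcoming biases in causal inference of molecular interactions. \emph{Bioinformatics}, 38.
\bibitem[Liu and Chan(2016)]{LC} Liu, F. and Chan, L. (2016). Causal inference on discrete data via estimating distance correlations. \emph{Neural Comput.}, 28.
\bibitem[Peters et al.(2011)]{Peters} Peters, J., Janzing, D., and Sch\"olkopf, B. (2011). Causal inference on discrete data using additive noise models. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 33.
\bibitem[Pitman(1999)]{Pitman} Pitman, J. (1999). Coalescents with multiple collisions. \emph{Ann. Probab.}, 27.
\bibitem[Pitman and Yor(1997)]{PY} Pitman, J. and Yor, M. (1997). The two-parameter Poisson--Dirichlet distribution derived from a stable subordinator. \emph{Ann. Probab.}, 25.
\bibitem[Roos(1999)]{Roos} Roos, B. (1999). On the rate of multivariate Poisson convergence. \emph{J. Multivariate Anal.}, 69.
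\bibitem[Shimizu et al.(2006)]{Shimizu} Shimizu, S., Hoyer, P., Hyv\"arinen, A., and Kerminen, A. (2006). A linear non-Gaussian acyclic model for causal discovery. \emph{J. Mach. Learn. Res.}, 7.
\bibitem[Valiant(2011)]{Valiant} Valiant, P. (2011). Testing symmetric properties of distributions. \emph{SIAM J. Comput.}, 40.
\bibitem[Wang and Zhou(2020)]{WZ} Wang, B. and Zhou, Q. (2020). Causal network learning with non-invertible functional relationships. arXiv:2004.09646.
\bibitem[Zhang and Song(2013)]{ZS} Zhang, Y. and Song, M. (2013). Deciphering interactions in causal networks without parametric assumptions. arXiv:1311.2707.
\bibitem[Zhong and Song(2019)]{ZhongSong} Zhong, H. and Song, M. (2019). A fast exact functional test for directional association and cancer biology applications. \emph{IEEE/ACM Trans. Comput. Biol. Bioinform.}, 16.
\end{thebibliography}

\appendix

\section{Limits and zeros of the residuals}
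\label{app:limits}

Write $t=n/k$. In Lemmas~\ref{lem:est} and~\ref{lem:match} we condition on $p$ and $\nu$. Each proof uses finitely many moments. After discarding an event of arbitrarily small probability, we may therefore treat the errors in (\ref{eq:reg}) as $O(k^{-1/2})$. Define
\[
R(\lambda)=w_a\phi(\lambda),\qquad C(\lambda)=v_b\prod_{j=1}^b\mu_{\lambda_j},
\]
and let $R_a=w_a$ and $C_a\ge\mu_a>0$ be their sums over partitions of order $a$.

\begin{lemma}
\label{lem:est}
Let $\lambda$ have fixed order $a$, and let $a\le n\le k$. For $F=R$ and $F=C$,
\[
k^{a-1}\hat F(\lambda)=O_P(1),\qquad k^{a-1}\hat F(\lambda)=F(\lambda)+O_P\big((kt^a)^{-1/2}\big).
\]
Moreover, the distribution $q$ of $Y$ given the mechanism satisfies $k^{a-1}\sum_jq_j^a\approx C_a$ for $a\ge2$.
\end{lemma}

\begin{proof}
Averaging over the mechanism, we can generate the data in three steps. Draw the rows from $p$, split each row independently into blocks according to $\phi_k$, and give each block an independent column from $\nu$.

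A fixed set of $c$ observations defines a bipartite multigraph, with its $r$ rows and $s$ columns as vertices and its $h$ blocks as edges. By (\ref{eq:reg}), a specified configuration has probability $O(k^{r-c}k^{s-h})$. A connected graph has $h\ge r+s-1$. Hence the observations are connected with probability $O(k^{1-c})$, and connected but not a tree with probability $O(k^{-c})$.

Let $\xi_I$ indicate that the tuple $I$ is counted by $\hat F(\lambda)$. This event implies connectedness, so only trees matter to its leading order. In a tree, different blocks occupy different cells. For $F=R$, the tree has one row and $b$ columns, and its probability is $\phi_k(\lambda)\sum_ip_i^a$ up to $O(k^{-a})$. For $F=C$, it has $b$ rows, each with one block, and one column. Its probability is
\[
\Big(\sum_j\nu_j^b\Big)\prod_{l=1}^b\Big(\phi_k(\lambda_l)\sum_ip_i^{\lambda_l}\Big)+O(k^{-a}).
\]
Here power sums with exponent one are read as $1$. Thus $k^{a-1}\E\xi_I=F(\lambda)+O(k^{-1/2})$, and Markov's inequality gives the first claim.

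Suppose $I$ and $J$ overlap and have $c$ observations in all. Then $\xi_I\xi_J=1$ makes their union connected. Such pairs contribute
\[
O\big(k^{2a-2}n^{c-2a}k^{1-c}\big)=O(t^{c-2a}/k)=O\big(1/(kt^a)\big)
\]
to the variance of $k^{a-1}\hat F(\lambda)$, since $c\ge a$.

Now suppose $I$ and $J$ are disjoint. Given values of $X$ for which the two tuples share no row, $\xi_I$ and $\xi_J$ are independent. If the tuples share a row, $\xi_I\xi_J=1$ makes all $2a$ observations connected. Therefore
\begin{equation}
\E\xi_I\xi_J\le(\E\xi_I)^2+O(k^{1-2a}).
\label{eq:cov}
\end{equation}
These pairs contribute at most $O(1/k)$ to the variance. Chebyshev's inequality gives the second claim.

Finally, let $\xi_I$ indicate only that $I$ lies in one column. Inequality (\ref{eq:cov}) still holds. The first two moments of $\sum_jq_j^a$ are $\E\xi_I$ and $\E\xi_I\xi_J$, which gives the last claim.
\end{proof}

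Multiplying a residual of order $a$ by $k^{a-1}$ gives the same expression in the rescaled quantities of Lemma~\ref{lem:est}. At $(R,C)$, all three expressions vanish. For (\ref{eq:r1}), this follows from $\sum_{\lambda^+}\phi(\lambda^+)=\phi(\lambda)$. For (\ref{eq:r2}), it follows from $C(1^b)=v_b$ and $C(a)=\mu_a$. For (\ref{eq:r3}), it is the Cauchy--Schwarz inequality $v_3\ge v_2^2$.

\section{Asymmetry of the misfit statistic}
\label{app:asym}

\begin{lemma}
\label{lem:char}
Let $M\ge3$. If all residuals of order at most $M$ also vanish when $R$ and $C$ are exchanged, then one choice of parameters satisfies (\ref{eq:family}) for all $a\le M$.
\end{lemma}

\begin{proof}
Let $F$ be either $R$ or $C$, and put $u_b=F(1^b)$. In both cases $F(a)=\mu_a$. By the hypothesis and Appendix~\ref{app:limits}, through order $M$ we have
\[
F(\lambda)=u_b\prod_j\mu_{\lambda_j},\qquad \sum_{\lambda^+}F(\lambda^+)=\frac{F_{a+1}}{F_a}F(\lambda),\qquad u_3\ge u_2^2.
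\]
Put $\rho_j=\mu_{j+1}/\mu_j>0$. Substituting the first identity into the second gives
\begin{equation}
u_b\sum_{j=1}^b\rho_{\lambda_j}+u_{b+1}=\frac{F_{a+1}}{F_a}\,u_b\qquad(a<M).
\label{eq:rec}
\end{equation}
The case $b=1$ shows that $F_{a+1}/F_a=\rho_a+u_2$.

Since $v_2+\phi(1,1)>0$, at least one of the two arrays has $u_2>0$. For that array, take $\lambda=(a-1,1)$ in (\ref{eq:rec}) to obtain
\[
\rho_a-\rho_{a-1}=\rho_1+\gamma\quad(2\le a<M),\qquad\text{where }\gamma=(u_3-u_2^2)/u_2\ge0.
\]
Set $\beta=\rho_1+\gamma>0$ and $\alpha=\gamma/\beta\in[0,1)$. Then $\rho_a=\beta(a-\alpha)$ for all $a<M$.

Now take either array, and write $u_2=\beta(\tau+\alpha)$ with $\tau\ge-\alpha$. The cases $b=1$ and $\lambda=1^b$ of (\ref{eq:rec}) become
\[
F_{a+1}=\beta(\tau+a)F_a,\qquad u_{b+1}=\beta(\tau+b\alpha)u_b\qquad(a,b<M).
\]
For $F=C$, call the parameter $\tau=\eta$. The second recursion gives the formula for $v_b=u_b$. For $F=R$, call it $\tau=\theta$. The first recursion gives the formula for $w_a=R_a$, and then $\phi(\lambda)=u_b\prod_j\mu_{\lambda_j}/w_a$ gives the formula for $\phi$.
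\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Choose an integer $A>1/\epsilon$, so that $kt^A\to0$. With probability tending to one, no $A$ observations share a row or a column. Then only the terms with $a<A$ occur in $D$. By passing to subsequences, we may assume that each $kt^a$ either tends to infinity or stays bounded.

If $kt^a\to\infty$, Lemma~\ref{lem:est} shows that $k^{a-1}(\hat R_a+\hat C_a)$ has a positive limit. The rescaled residuals are Lipschitz functions of the rescaled estimates near $(R,C)$, and they vanish there. They are therefore $O_P((kt^a)^{-1/2})$. Since $\binom nak^{1-a}\asymp kt^a$, the term of order $a$ in $D(X\to Y)$ is $O_P(1)$.

If $kt^a$ is bounded, every residual of order $a$ is $O_P(k^{1-a})$. For (\ref{eq:r1}), this holds because its absolute value is at most $\hat R_a$. A nonzero denominator is at least $1/\binom na$. The term is thus $O_P((kt^a)^2)=O_P(1)$. This proves the first assertion.

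Suppose that $m<\infty$ and $kt^m\to\infty$. By Lemma~\ref{lem:char}, some rescaled residual of the transposed table, of order $a\le m$, has a nonzero limit. Its contribution to $D(Y\to X)$ is of order $kt^a\ge kt^m\to\infty$.
\end{proof}

\section{Optimality of the sample size}
\label{app:opt}

\begin{lemma}
\label{lem:rev}
For each member of (\ref{eq:family}) other than $\theta=\eta=-\alpha$, there is a regular sequence from $X$ to $Y$ with those limits whose data distribution, for every $n$, equals that of a regular sequence from $Y$ to $X$.
\end{lemma}

\begin{proof}
Consider the following way to partition items. When $a\ge1$ items form $b$ groups, the next item joins a given group of size $x$ with probability $(B+xc)/(A+ac)$. It starts a new group with probability $(A-bB)/(A+ac)$. These are valid probabilities if $c\ge0$, $A+c>0$, $A\ge B\ge-c$, and either $B\le0$ or $A/B$ is an integer. A partition $\lambda$ has probability
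\[
Q_{A,B,c}(\lambda)=\frac{\prod_{l=1}^{b-1}(A-lB)\ \prod_j\prod_{l=1}^{\lambda_j-1}(B+lc)}{\prod_{l=1}^{a-1}(A+lc)}.
\]
This depends only on the sizes of the parts. By \citet{Kingman}, every exchangeable partition of the positive integers is the pattern of ties in an independent sample from some random distribution.

Let $\Theta=k/\beta$. If $\theta>0$, replace it by $\Theta/\lceil\Theta/\theta\rceil$, and do likewise for $\eta$. This changes them by a factor $1+O(1/k)$. Let $p$ and $\nu$ be independent random distributions with tie patterns $Q_{\Theta,\theta,1}$ and $Q_{\Theta,\eta,\alpha}$. Let $\Pi$ be the law of the atoms for $Q_{\theta,-\alpha,1}$.

For a random distribution with pattern $Q=Q_{\Theta,B,c}$, the sum of the $a$th powers of its atoms has mean $Q(a)$ and second moment $Q(2a)+Q(a,a)$. Directly from the formula,
\[
Q(a)=\Theta^{1-a}\prod_{l=1}^{a-1}(B+lc)\,\big(1+O(1/k)\big),\qquad Q(2a)+Q(a,a)=Q(a)^2\big(1+O(1/k)\big).
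\]
Hence the sequence is regular with limits (\ref{eq:family}).

Let $\mathcal B$ be the partition of the observations into blocks. Let $\mathcal R$ and $\mathcal C$ be the partitions of the \emph{blocks} into rows and columns. Write $\mathcal X$ for the partition of the observations into rows, and $\mathcal B_i$ for the blocks within row $i$. Then
\begin{equation}
Q_{\Theta,\theta,1}(\mathcal X)\prod_iQ_{\theta,-\alpha,1}(\mathcal B_i)=Q_{\Theta,-\alpha,1}(\mathcal B)\,Q_{\Theta,\theta,\alpha}(\mathcal R).
\label{eq:dual}
\end{equation}
Indeed, if there are $r$ rows and row $i$ has $b_i$ blocks, both sides reduce to
\[
\frac{\prod_{l=1}^{r-1}(\Theta-l\theta)\ \prod_i\prod_{l=1}^{b_i-1}(\theta+l\alpha)\ \prod_{H\in\mathcal B}\prod_{l=1}^{|H|-1}(l-\alpha)}{\prod_{l=1}^{n-1}(\Theta+l)}.
\]
The complete configuration therefore has probability
\[
Q_{\Theta,-\alpha,1}(\mathcal B)\,Q_{\Theta,\theta,\alpha}(\mathcal R)\,Q_{\Theta,\eta,\alpha}(\mathcal C).
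\]
The same construction from $Y$ to $X$, with $\theta$ and $\eta$ exchanged, gives the same probability.
\end{proof}

\begin{lemma}
\label{lem:match}
Let two regular sequences from $X$ to $Y$ have the same limits $w_a$, $v_a$ and $\phi$ at all orders below $M$, where $M\ge3$. If $kt^M\to0$, the total variation distance between their data distributions tends to zero.
\end{lemma}

\begin{proof}
We use the following bound of \citet{Roos}. Suppose independent items $i$ each receive at most one of finitely many types, with probabilities $q_{i\tau}$, and put $\ell_\tau=\sum_iq_{i\tau}$. The total variation distance between the type counts and independent Poisson variables with means $\ell_\tau$ is at most
\[
K\sum_\tau\ell_\tau^{-1}\sum_iq_{i\tau}^2,
\]
where $K$ depends at most on the number of types. By taking limits, we may use it with countably many items and treat a non-atomic part as many tiny atoms.

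Discarding observations cannot increase the distance, so we may assume $n\to\infty$. We first compare the rows and blocks. Take a Poisson number of observations with mean $N=2n$, which makes the rows independent. The type $\tau$ of a nonempty row is its multiset of block sizes. If these sizes sum to $a$, then
\[
q_{i\tau}=c_\tau\phi_k(\tau)\,e^{-Np_i}(Np_i)^a/a!,
\]
where $c_\tau$ counts the partitions with those sizes.

The expected number of rows with at least $M$ observations is $O(kt^M)=o(1)$. Types with $\phi(\tau)=0$ occur in neither sequence. For each remaining type, $a<M$, $\ell_\tau\asymp kt^a$ and $\sum_iq_{i\tau}^2=O(kt^{2a})$. The Poisson approximation therefore has error $O(t)=o(1)$.

Taylor's formula gives
\[
\ell_\tau=\frac{c_\tau\phi_k(\tau)}{a!}\sum_{j=0}^{M-1-a}\frac{(-1)^jN^{a+j}}{j!}\sum_ip_i^{a+j}+O(kt^M).
\]
The means in the two sequences thus differ by $O(k^{1/2}t^a+kt^M)$. By the Hellinger bound, the distance between the corresponding Poisson distributions is at most
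\[
\big|\sqrt{\ell_\tau}-\sqrt{\ell'_\tau}\big|=O\big(t^{a/2}+\sqrt{kt^M}\big)=o(1).
\]
Given the type counts, exchangeability makes the arrangement of observations into rows and blocks uniform, in both sequences. The Poisson sample has at least $n$ observations with probability tending to one. Keeping the first $n$ shows that the two distributions of rows and blocks are within $o(1)$.

Next, list the blocks in order of appearance. Their columns are an initial segment of $n$ independent draws from $\nu$, independent of the rows and blocks. If $v_2=0$, both bases are non-atomic and there are no ties. Otherwise, apply the preceding argument to $\nu$, taking the type of a level to be its count. The two distributions of ties are again within $o(1)$. Adding the two errors proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c)]
For (b), choose a member of (\ref{eq:family}) that matches all orders below $m$. It matches order two, so it does not have $\theta=\eta=-\alpha$. Apply Lemma~\ref{lem:match} with $M=m$ to the given sequence and the reversible sequence of Lemma~\ref{lem:rev}. For (c), all orders match. Use any $M\ge3$ with $M>1/\epsilon$ for the first assertion, and Lemma~\ref{lem:rev} for the second.
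\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
The variance of $\sum_e\pi_e^2$ under $\Pi$ is $\phi(4)+\phi(2,2)-\phi(2)^2$, and here it is zero. In the family (\ref{eq:family}), this expression equals
\[
\frac{2(1-\alpha)(\theta+\alpha)}{(\theta+1)^2(\theta+2)(\theta+3)}.
\]
It vanishes only if $\theta=-\alpha$, which gives $\phi(2)=1$ and is excluded. Hence $m\le4$.

If $p$ is uniform, then $w_3=w_2^2$, which is impossible in (\ref{eq:family}), so $m=3$. To obtain $m=4$, draw $p$ uniformly from the simplex on $k$ levels and let $\nu$ be uniform on $k$ levels. Then $w_a=a!$ and $v_a=1$. Choose $\pi=(x,y,0,\ldots)$ with $x^2+y^2=1/2$ and $x^3+y^3=1/3$. Such nonnegative $x,y$ exist because $1/4<1/3<2^{-3/2}$, and they satisfy $x+y\le1$. Through order three, this matches $\alpha=0$ and $\beta=\theta=\eta=1$.
\end{proof}

\section{Recovery of a network}
\label{app:net}

\begin{proof}[Proof of Theorem~\ref{thm:net}]
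Let $\mathcal G$ be the graph. A \emph{family} is the set consisting of a non-root gene, called its child, and that gene's parents. Write $\sigma_g\asymp1/k$ for the sum of squared atoms of the base of gene $g$. Each of the following steps succeeds with probability tending to one.

\emph{Step 1: find the families.} Given the mechanisms, let $P(S)$ be the probability that two observations agree on exactly the genes in $S$. Put
\[
c(S)=|S|-\#\{\text{families contained in }S\}.
\]
Generate the two observations in topological order. At gene $g$, background alone gives agreement with probability at least $\delta^2\sigma_g$, and disagreement with probability at least $\delta^2(1-\sigma_g)$. If $g$ is not a root and all its parents agree, agreement has probability at least $\delta$. Hence $P(S)$ is at least a constant times $k^{-c(S)}$, for every choice of mechanisms.

If $g$ is a root or its parent tuples differ, the probability of agreement averaged over its mechanism is $\sigma_g$. Hence $\E P(S)=O(k^{-c(S)})$. Together these bounds give $\log P(S)=-c(S)\log k+O_P(1)$.

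Split the sample into disjoint pairs. For $|S|\le d+1$, we have $nP(S)\to\infty$, so the observed frequency has relative error $o_P(1)$. Rounding its negative logarithm to base $k$ recovers $c(S)$. M\"obius inversion of $|S|-c(S)$ then recovers the families.

\emph{Step 2: find dependent pairs.} Declare two genes dependent if some cell of their empirical probability table differs from the product of its margins by more than $k^{-d-1/4}$. The empirical probabilities have Euclidean error $O_P(n^{-1/2})=O_P(k^{-d-1/2})$. Thus every declared pair has a common ancestor, where a gene counts as its own ancestor.

We claim that each gene $g$ is declared dependent on each parent $z$. Let $x$ be the parent tuple whose coordinates are the heaviest atoms of their bases. By background alone, its probability is at least a constant times $k^{-d}$. The largest entry $\pi_e^{(x)}$ of its noise vector is at least $\delta$. Condition on all the mechanisms except the single entry $f_g(x,e)$, and consider the vector
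\[
\Delta(y)=\Pr(X_z=x_z,\ X_g=y)-\Pr(X_z=x_z)\Pr(X_g=y).
\]
It is a fixed vector plus $\kappa$ at the coordinate $f_g(x,e)$, where
\[
\kappa=\Pr(x)\,\pi^{(x)}_e\,\Pr(X_z\ne x_z).
\]
Background gives $\Pr(X_z\ne x_z)\ge\delta/2$ for large $k$, so $\kappa$ is at least a constant times $k^{-d}$. At most one value of the entry can give $\|\Delta\|_\infty<\kappa/2$. That value has probability at most $\sqrt{\sigma_g}\to0$, which proves the claim.

\emph{Step 3: find the child of each family with at least three members.} Choose any acyclic graph $\mathcal G'$ with the recovered families in which every declared pair has a common ancestor. The true graph is one such choice. We show that these families have the same children in $\mathcal G'$ as in $\mathcal G$.

Delete genes from both graphs in reverse topological order of $\mathcal G$. We maintain two properties: the remaining graphs have the same families, and every remaining declared pair has a common ancestor in what remains of $\mathcal G'$.

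The next gene $g$ belongs to at most one remaining family. If it belongs to none, or is the child of that family in $\mathcal G'$, then it has no children in $\mathcal G'$. Deleting it preserves both properties.

Otherwise, $g$ is a root of the remaining $\mathcal G'$ with a single child $h$. Suppose the family has a third member $z$. Then $z$ is a parent of $g$ in $\mathcal G$, so the pair was declared dependent. Its common ancestor in $\mathcal G'$ can only be $g$. Thus $z$ is a descendant of $h$ as well as a parent of $h$, contradicting acyclicity. The family is therefore $\{g,h\}$. Deleting $g$ makes $h$ a root, and $h$ replaces $g$ as a common ancestor. Both properties are again preserved.

\emph{Step 4: orient the families with two members.} These form a forest, in which each tree is directed away from one gene. That gene is either a root or has at least two parents. In the latter case, Step 3 has identified it and the whole tree is oriented.

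In the former case, apply the last claim of Lemma~\ref{lem:est} successively down the tree. It shows that every edge is a regular functional model. We claim that its order is at most $M=2+\lceil\delta^{-2}\rceil$. Otherwise (\ref{eq:family}) holds through order $M$, and $\phi(2)\ge\delta$ gives $1+\theta\le1/\delta$. With $a=M-1$,
\[
1-\frac{\phi(a+1)}{\phi(a)}=\frac{\theta+\alpha}{a+\theta}<\frac{1/\delta}{a-1}\le\delta.
\]
But every $\pi_e\le1-\delta$, so $\phi(a+1)\le(1-\delta)\phi(a)$, a contradiction. Theorem~\ref{thm:main}(a), applied to the first $\lceil k^{1-1/(2M)}\rceil$ observations, now orients every remaining edge.
\end{proof}

\section{An exact test of direction}
\label{app:exact}

Classify the rows that have at least two observations by two questions. Does the row have a third observation? Do its first two observations share a column? This gives a $2\times2$ table. Compute a $p$-value from the hypergeometric distribution, using the absolute deviation of a cell from its mean.

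\begin{proposition}
\label{prop:exact}
This $p$-value is valid under every functional model from $X$ to $Y$, for every $n$. If a regular sequence violates (\ref{eq:three}), $n/k^{2/3}\to\infty$ and $n=o(k)$, then the $p$-value computed from the transposed data tends to zero in probability.
\end{proposition}

\begin{proof}
Condition on $\nu$ and all observed values of $X$. The answers to the first question are then fixed, and the answers to the second are independent Bernoulli variables with a common mean. Given their sum, the table is hypergeometric. This proves validity.

For $a=2,3$, the number of $a$-tuples in columns with more than $a$ observations is $O_P(kt^{a+1})=o_P(kt^a)$. Lemma~\ref{lem:est} therefore gives the leading number of columns of each pattern with exactly $a$ observations. By exchangeability, the orders of observations within these columns are independent and uniform. The fractions whose first two observations share a row thus tend to
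\[
\frac{\mu_2}{\mu_2+v_2}\quad(a=2),\qquad \frac{\mu_3+\mu_2v_2}{\mu_3+3\mu_2v_2+v_3}\quad(a=3).
\]
These limits are equal exactly when (\ref{eq:three}) holds.

The columns with a third observation number $L\asymp kt^3\to\infty$, and form a vanishing fraction of all classified columns. When (\ref{eq:three}) fails, their count of matches differs from its hypergeometric mean by order $L$. The hypergeometric variance is at most $L/4$, so Chebyshev's inequality finishes the proof.
\end{proof}

\end{document}
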